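# Square-summable tolerance ratios and the convergence of a descent subgradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent subgradient method of Maleknia and Soleimani-damaneh is driven by two null sequences: the radii $\varepsilon_\nu$ of the Goldstein subdifferential and the stationarity tolerances $\delta_\nu$. Its accumulation points are Clarke stationary however these are chosen. We determine exactly which choices make the iterates converge for every locally Lipschitz semialgebraic objective with a bounded initial sublevel set. If the radius is halved at each stage, the condition is $\sum_\nu(\varepsilon_\nu/\delta_\nu)^2<\infty$, and a dyadic version of it covers all monotone schedules. Finite length is guaranteed exactly when the ratios themselves are summable. Thus some schedules force convergence along paths that can be infinitely long. The original implementation keeps the ratio constant. For that implementation, we give a maximum of three polynomials in two variables on which the iterates fail to converge from an open set of starting points.

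**AMS classification:** 65K05, 90C26, 49J52, 14P10

## 1. Introduction

We consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n,\tag{1}$$
where $f$ is locally Lipschitz and semialgebraic. The method of Maleknia and Soleimani-damaneh [21] treats (1) in stages. Stage $\nu$ takes descent steps until it finds an element of the Goldstein $\varepsilon_\nu$-subdifferential of norm at most $\delta_\nu$. The theory in [21] requires only $\varepsilon_\nu\downarrow0$ and $\delta_\nu\downarrow0$, and imposes no relation between the two sequences. We ask how they must be related for the iterates to have a limit.

### 1.1. Literature review

Descent methods based on the $\varepsilon$-subdifferential go back to Goldstein [14]. The standard global results for gradient sampling [7, 15], like those of [21], concern accumulation points. Gebken [12] estimates the distance to a minimizer in terms of $\varepsilon_\nu$ and $\delta_\nu$, for sequences assumed to converge to it. Davis and Jiang [10], Kong and Lewis [16], and Lewis and Pirani [20] study lower bounds on Goldstein subgradients near minimizers with growth and structural properties.

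The usual route to convergence of a whole sequence is the Kurdyka–Łojasiewicz inequality [6, 18], which yields finite length [1, 3]. For convex objectives, square-summable steps can be handled through the squared distance to a minimizer [2]. For nonconvex semialgebraic objectives, Lai and Song [19] use Lipschitz stratifications to prove convergence of bounded subgradient sequences with steps of order $1/k$; see also [8]. These last results concern prescribed step sizes, whereas the steps in [21] come from a line search.

### 1.2. The main results

For $j\in\mathbb N_0$, put
$$a_j:=\max\{\varepsilon_\nu/\delta_\nu\ :\ 2^{-j-1}<\varepsilon_\nu\le2^{-j}\},\tag{2}$$
with $a_j:=0$ if there is no such $\nu$. Over all objectives in (1) and all starting points with bounded sublevel set, we prove
$$\text{every run converges}\iff\sum_j a_j^2<\infty,$$
$$\text{every run has finite length}\iff\sum_j a_j<\infty.$$
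For example, let $\varepsilon_\nu=2^{-\nu}\varepsilon_0$, and let $\delta_\nu=\nu^\alpha\varepsilon_\nu$ for large $\nu$. Convergence is guaranteed exactly when $\alpha>1/2$, and finite length exactly when $\alpha>1$.

The first equivalence is the main result. We know of no earlier necessary and sufficient condition of this kind for a Goldstein-type method on nonconvex objectives. The second equivalence shows that no finite-length argument can prove the first. We use instead a function with Lipschitz gradient that is almost conserved by the steps. Its construction is related to the work of Drusvyatskiy and Larsson [11] on $C^1$ functions with gradients tangent to a stratification. The use of Lipschitz stratifications to control oscillating iterates follows [19].

Both necessity statements are witnessed by one piecewise quadratic function on $\mathbb R^3$, which does not depend on the schedule. This construction uses the choices that the algorithm leaves open. We therefore also treat the fully specified implementation of [21], where $\delta_\nu=10\varepsilon_\nu$. It fails to converge from an open set of starting points, without ever meeting a point of nondifferentiability.

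### 1.3. Outline

Section 2 recalls the method and the results we cite. Section 3 constructs the almost conserved quantity. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 treats the implemented parameters, and Section 7 concludes.

## 2. Preliminaries

We write $\partial f$ for the Clarke subdifferential and
$$\partial_\varepsilon f(x):=\operatorname{conv}\bigcup_{\|y-x\|\le\varepsilon}\partial f(y).$$
A function is $C^{1,1}$ if it is differentiable with globally Lipschitz gradient. The letter $C$ denotes a constant that may change from line to line.

### 2.1. The method

Fix $0<\beta_1<\beta_2<1$ and $p\in\mathbb N$. A *schedule* is a pair of positive nonincreasing sequences $\varepsilon_\nu,\delta_\nu\to0$ with $\varepsilon_0<1$. Stage $\nu$ of [21, Algorithms 1–3] starts at $x=x_\nu$, with $\varepsilon=\varepsilon_\nu$ and $\delta=\delta_\nu$, and proceeds as follows.

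1. Initialize the bundle $\mathcal G:=\{\xi\}$ with any $\xi\in\partial f(x)$.
2. Let $g$ be the least norm element of $\operatorname{conv}\mathcal G$. If $\|g\|\le\delta$, set $x_{\nu+1}:=x$ and end the stage.
3. Set $d:=-g/\|g\|$ and choose $t_0\in(\varepsilon/2,\varepsilon)$. For $i=0,1,\dots$, make two tests in the following order.
   - *Serious step.* Let $\bar t_i:=t_0^{i/p}$. If $\bar t_i\ge\varepsilon/2$ and $f(x+\bar t_id)\le f(x)-\beta_1\bar t_i\|g\|$, replace $x$ by $x+\bar t_id$ and go to 1.
   - *Null step.* Take any $\xi_i\in\partial f(x+t_id)$. If $\xi_i^Td\ge-\beta_2\|g\|$, add $\xi_i$ to $\mathcal G$ and go to 2.

The numbers $t_1,t_2,\dots$ come from a safeguarded bisection, and we only use that they lie in $(0,\varepsilon)$. We call $\bar t_i$ the *trial lengths* and $x+t_id$ the *probes*. Note that $\bar t_0=1$ and $\bar t_p=t_0$. The lower bound $\varepsilon/2$ is the value used in [21]; our proofs are unchanged for any smaller positive bound.

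**Assumption 1.** The function $f$ is locally Lipschitz and semialgebraic, and $\{x:f(x)\le f(x_0)\}$ is bounded.

Such a function is semismooth [5]. Hence every stage is finite, and every accumulation point of $\{x_\nu\}$ is Clarke stationary [21, Theorems 3.3, 4.2 and 5.1].

**Definition 2.1.** A *run* is an execution of all stages $\nu\in\mathbb N_0$ with any permitted choices. Let $z_0=x_0$, and let $z_1,z_2,\dots$ be the points produced by its serious steps. The *length* of the run is $\sum_k\|z_{k+1}-z_k\|$. The run *converges* if $\{z_k\}$ is finite or convergent. In that case $\{x_\nu\}$ converges too.

### 2.2. Geometric tools

We use semialgebraic choice, and the fact that a bounded semialgebraic function of $v>0$ is given near $0$ by a convergent Puiseux series with nonnegative exponents [4]. We also use the following four results.

**(T1) Chain rule** [9, Theorem 5.8]. Let $f$ be locally Lipschitz and semialgebraic, and let $y(\cdot)$ be absolutely continuous. For almost every $v$, one has $(f\circ y)'(v)=\xi^Ty'(v)$ for all $\xi\in\partial f(y(v))$.

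**(T2) Lipschitz stratification** [22, 23, 24]. Let $X\subset\mathbb R^m$ be compact and semialgebraic. Fix finitely many closed semialgebraic subsets of $X$, one of which is a point. There are closed semialgebraic sets
$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^m=X$$
such that each $M^i:=X^i\setminus X^{i-1}$ is empty or an $i$-dimensional $C^1$ submanifold. The components of the $M^i$ are called *strata*, and each of the given subsets is a union of strata. In particular, $X^0$ is finite and nonempty.

Let $P_x$ be the orthogonal projection onto the tangent space at $x$ of the stratum through $x$. A vector field $V$ is *tangent* at $x$ if $P_xV(x)=V(x)$. The stratification has the following two properties, for every $i\ge1$.

- (a) $\|P_x-P_y\|\le C\|x-y\|/\operatorname{dist}(x,X^{i-1})$ for all $x,y\in M^i$.
- (b) Every Lipschitz tangent field on $X^{i-1}$ extends to a Lipschitz tangent field on $X$.

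Existence is [23, Theorem 2.6]. Property (a) is part of the definition for nearby points and is trivial for the others. Property (b) follows from [24, Proposition 1.5].

**(T3) Quasiconvex decomposition** [17]. A bounded semialgebraic set is a finite union of sets $S$ such that any $x,y\in S$ are joined by an arc in $S$ of length at most $C\|x-y\|$.

**(T4) Whitney–Glaeser extension** [13]. Let $E\subset\mathbb R^m$. Suppose that $N:E\to\mathbb R^m$ is Lipschitz and $|N(x)^T(y-x)|\le C\|y-x\|^2$ for all $x,y\in E$. Then some $C^{1,1}$ function $h$ on $\mathbb R^m$ satisfies $h=0$ and $\nabla h=N$ on $E$.

## 3. In search of an almost conserved quantity

Given two points on a level set of $f$, we want a $C^{1,1}$ function that separates them and whose gradient is almost orthogonal to all subgradients near that level set. We start with a geometric lemma.

**Lemma 3.1.** *In the setting of* (T2), *every function on $X^0$ extends to a $C^{1,1}$ function $u$ on $\mathbb R^m$ whose gradient is tangent at every point of $X$.*

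*Proof.* Start with a smooth compactly supported extension that is constant near each point of $X^0$. Its gradient is tangent on $X^0$. We correct it finitely many times without changing its values on $X^0$.

Let $i\ge1$, and write $M^i=S_1\cup\dots\cup S_r$ as in (T3). Suppose that $u$ is $C^{1,1}$ and that $\nabla u$ is tangent on
$$A:=X^{i-1}\cup S_1\cup\dots\cup S_{l-1}.$$
It suffices to obtain tangency on $E:=A\cup S_l$. Define $N(x):=(I-P_x)\nabla u(x)$ for $x\in X^i$. Then $N=0$ on $A$.

We first show that $N$ is Lipschitz. By (T2)(b), there is a Lipschitz tangent field $V$ on $X$ that equals $\nabla u$ on $X^{i-1}$. The field $W:=\nabla u-V$ is Lipschitz and vanishes on $X^{i-1}$. Hence
$$\|W(x)\|\le C\operatorname{dist}(x,X^{i-1}),\qquad N(x)=(I-P_x)W(x).$$
For $x,y\in M^i$, property (T2)(a) gives
$$\|N(x)-N(y)\|\le\|P_x-P_y\|\,\|W(x)\|+\|W(x)-W(y)\|\le C\|x-y\|.$$
For $y\in X^{i-1}$, the same bound follows from $N(y)=0$ and $\|N(x)\|\le\|W(x)\|$.

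Next we show that $|N(x)^T(y-x)|\le C\|y-x\|^2$ for $x,y\in E$. This is trivial if $x\in A$. If $y\in A$, it follows from $\|N(x)\|=\|N(x)-N(y)\|\le C\|x-y\|$. Otherwise, join $x$ to $y$ by a unit-speed arc $\gamma:[0,\ell]\to S_l$ with $\ell\le C\|x-y\|$. Its velocity is tangent to $M^i$ almost everywhere, so $N(\gamma)^T\gamma'=0$. Therefore
$$|N(x)^T(y-x)|=\Big|\int_0^\ell\big(N(x)-N(\gamma(t))\big)^T\gamma'(t)\,dt\Big|\le C\ell^2.$$

By (T4), there is a $C^{1,1}$ function $h$ with $h=0$ and $\nabla h=N$ on $E$. The function $u-h$ agrees with $u$ on $X^0$, and its gradient is tangent on $E$. ∎

**Theorem 3.2.** *Let $f$ be locally Lipschitz and semialgebraic, and let $K$ be a closed ball. Let $z,z'\in K$ be distinct points with $f(z)=f(z')=f^*$. There is a $C^{1,1}$ function $U$ on $\mathbb R^n$ such that $U(z)\ne U(z')$ and*
$$|g^T\nabla U(x)|\le C\big(|f(x)-f^*|+\varepsilon\big)\tag{3}$$
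*for all $x\in K$, $\varepsilon\in(0,1)$ and $g\in\partial_\varepsilon f(x)$.*

*Proof.* Assume $f^*=0$. Let $K'$ be the ball obtained by increasing the radius of $K$ by $2$, and let $L$ be a Lipschitz constant of $f$ on $K'$. Let $\Gamma$ be the graph of $f$ over $K'$. Apply (T2) to $X:=\Gamma\cup(K'\times\{0\})$ with the subsets $\Gamma$, $K'\times\{0\}$, $\{(z,0)\}$ and $\{(z',0)\}$.

Lemma 3.1 gives a function $u(y,r)$ with tangent gradient and $u(z,0)\neq u(z',0)$. Set $U(y):=u(y,0)$, and let $\Lambda$ be a Lipschitz constant of $\nabla u$.

Let $y$ be an interior point of $K'$ at which $f$ is differentiable. The stratum through $(y,0)$ lies in $K'\times\{0\}$, and the stratum through $(y,f(y))$ lies in $\Gamma$. Tangency at these two points gives
$$\partial_ru(y,0)=0,\qquad\nabla f(y)^T\nabla_yu(y,f(y))=\partial_ru(y,f(y)).$$
The two points are at distance $|f(y)|$, so $|\nabla f(y)^T\nabla U(y)|\le(L+1)\Lambda|f(y)|$. Taking limits and convex combinations, we obtain
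$$|\xi^T\nabla U(y)|\le(L+1)\Lambda|f(y)|\qquad\text{for all }y\in\operatorname{int}K',\ \xi\in\partial f(y).$$
If $x\in K$ and $\|y-x\|\le\varepsilon<1$, it follows that
$$|\xi^T\nabla U(x)|\le(L+1)\Lambda\big(|f(x)|+L\varepsilon\big)+L\Lambda\varepsilon.$$
A further convex combination proves (3). ∎

## 4. Convergence of the iterates

In this section, we fix a run under Assumption 1. We suppose that it has infinitely many serious steps, since otherwise there is nothing to prove. Let $K$ be a closed ball containing all $z_k$. Let $L\ge1$ be a Lipschitz constant of $f$ on the concentric ball whose radius is larger by $2$. Put
$$f^*:=\lim_kf(z_k),\qquad v_k:=f(z_k)-f^*>0,\qquad\tau_k:=\|z_{k+1}-z_k\|.$$
If step $k$ is taken in stage $\nu(k)$, then some $g_k\in\partial_{\varepsilon_{\nu(k)}}f(z_k)$ satisfies
$$z_{k+1}=z_k-\tau_k\frac{g_k}{\|g_k\|},\qquad\|g_k\|>\delta_{\nu(k)},\qquad\beta_1\tau_k\|g_k\|\le v_k-v_{k+1}.\tag{4}$$

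We first need a Łojasiewicz inequality for points whose value is large compared with the radius. Its proof adapts the classical argument along a curve of smallest gradients [18].

**Lemma 4.1.** *There are $c,\eta>0$ and $\theta\in(0,1)$ such that $\|g\|\ge c(f(x)-f^*)^\theta$ whenever $x\in K$, $\varepsilon>0$, $g\in\partial_\varepsilon f(x)$ and $4L\varepsilon\le f(x)-f^*\le\eta$.*

*Proof.* Assume $f^*=0$. The interval $f(K)$ contains all small $v>0$. For such $v$, let
$$m(v):=\min\{\|g\|:x\in K,\ f(x)=v,\ g\in\partial_{v/(4L)}f(x)\}.$$
The minimum exists by compactness, and it suffices to show that $m(v)\ge cv^\theta$ for small $v$.

By Carathéodory's theorem and semialgebraic choice, the minimum is attained at $x(v)$ and $g(v)=\sum_{i=0}^n\lambda_i(v)\xi_i(v)$. Here the $\lambda_i$ are convex weights, $\xi_i(v)\in\partial f(y_i(v))$, all the functions are bounded and semialgebraic, and
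$$\|y_i(v)-x(v)\|\le\frac v{4L},\qquad|f(y_i(v))-v|\le\frac v4.$$
If a semialgebraic function satisfies $\|h(v)\|\le Av$, its Puiseux expansion gives $\|h'(v)\|\le A+o(1)$ as $v\downarrow0$. Thus
$$\|y_i'-x'\|\le\frac1{4L}+o(1),\qquad(f\circ y_i)'\ge\frac34-o(1).$$
By (T1) and continuity, $(f\circ y_i)'=\xi_i^Ty_i'$ for all small $v$. Since $\|\xi_i\|\le L$, we obtain $\xi_i^Tx'\ge\frac12-o(1)$. Hence $m(v)\|x'(v)\|\ge g^Tx'\ge\frac14$ for small $v$. Finally, the Puiseux expansion of $x$ gives $\|x'(v)\|\le Cv^{-\theta}$ for some $\theta\in(0,1)$. ∎

We now split the steps into the sets
$$\mathcal F:=\{k:v_k\ge4L\varepsilon_{\nu(k)}\},\qquad\mathcal N_j:=\{k\notin\mathcal F:2^{-j-1}<\varepsilon_{\nu(k)}\le2^{-j}\}.$$

**Lemma 4.2.** *One has $\sum_{k\in\mathcal F}\tau_k<\infty$, and $\sum_{k\in\mathcal N_j}\tau_k\le8La_j/\beta_1$ for every $j$.*

*Proof.* Let $k\in\mathcal F$ with $v_k\le\eta$. By (4), Lemma 4.1 and concavity,
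$$\tau_k\le\frac{v_k-v_{k+1}}{\beta_1cv_k^\theta}\le\frac{v_k^{1-\theta}-v_{k+1}^{1-\theta}}{\beta_1c(1-\theta)}.$$
The right-hand side is summable.

For $k\in\mathcal N_j$, relations (2) and (4) give
$$\frac{\varepsilon_{\nu(k)}}{\|g_k\|}\le a_j,\qquad\tau_k\le\frac{2^{j+1}a_j}{\beta_1}(v_k-v_{k+1}).\tag{5}$$
The intervals $(v_{k+1},v_k)$, $k\in\mathcal N_j$, are disjoint and lie in $(0,4L2^{-j})$. Summing the second inequality in (5) completes the proof. ∎

We can now prove that the two conditions are sufficient.

**Theorem 4.3.** *Suppose that Assumption 1 holds.*

*(i) If $\sum_ja_j^2<\infty$, every run converges to a Clarke stationary point.*

*(ii) If $\sum_ja_j<\infty$, every run has finite length.*

*Proof.* Part (ii) is immediate from Lemma 4.2.

For (i), suppose that $\{z_k\}$ has two distinct accumulation points $z,z'$. Both have value $f^*$, so Theorem 3.2 provides a function $U$. Since $U$ is Lipschitz on $K$, Lemma 4.2 gives
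$$\sum_{k\in\mathcal F}|U(z_{k+1})-U(z_k)|<\infty.$$

Let $k\in\mathcal N_j$. Then $v_k<4L\varepsilon_{\nu(k)}$, so (3) gives $|g_k^T\nabla U(z_k)|\le C\varepsilon_{\nu(k)}$. Moreover, $\tau_k\le Ca_j$ by Lemma 4.2. Using (5) and the Lipschitz continuity of $\nabla U$, we get
$$|U(z_{k+1})-U(z_k)|\le\tau_k\frac{|g_k^T\nabla U(z_k)|}{\|g_k\|}+C\tau_k^2\le Ca_j\tau_k.$$
Applying Lemma 4.2 once more,
$$\sum_{k\in\mathcal N_j}|U(z_{k+1})-U(z_k)|\le Ca_j^2,$$
with $C$ independent of $j$. Hence $\{U(z_k)\}$ converges, which contradicts $U(z)\ne U(z')$.

The bounded sequence $\{z_k\}$ therefore converges. Its limit is Clarke stationary by [21, Theorem 5.1]. ∎

*Remark 1.* The convergence argument uses only boundedness and (4). In particular, it remains valid with the reset strategy of [21, Appendix A].

## 5. Construction of a nonconvergent run

We now show that the two estimates of Section 4, length of order $a_j$ and drift of order $a_j^2$, are attained when $a_j\le1$. Let $M:=100p$, and define $F:\mathbb R^3\to\mathbb R$ by
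$$F(r,w,s):=\max\{r,\ \varphi(r,w,s),\ |s|-2\},\qquad\varphi(r,w,s):=-Mr+\big|2r+|w|\big|+\frac{sw}4.$$
The run will oscillate in $w$, descend slowly in $r$, and drift in $s$.

**Lemma 5.1.** *The function $F$ is locally Lipschitz and semialgebraic, and $\{F\le1\}$ is bounded. In the region $|s|<2$, the following hold.*

*(i) $F\ge|w|/(4M+12)$, and $F\ge(M-2)|r|$ if $r\le0$. Also, $F(r,0,s)=\max\{r,-(M+2)r\}$.*

*(ii) $F=r$ on the open set $T:=\{|w|<60r,\ |s|<2\}$.*

*(iii) Let $r<0$ and $|w|\in\{0,-2r\}$. For every $q_1\in[-\frac12,\frac12]$, the set $\partial F(r,w,s)$ contains a vector $(-b,q_1,w/4)$ with $|b-M|\le2$.*

*Proof.* For $|s|\le3$, we have $\varphi\ge-Mr-2|r|+|w|/4$. For $r\le0$, this gives $F\ge(M-2)|r|+|w|/4$. For $r\ge0$, it gives $(M+3)F\ge(M+2)r+\varphi\ge|w|/4$. These bounds prove the inequalities in (i). They also prove boundedness, because $F\le1$ forces $|s|\le3$ and $r\le1$.

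Since $\max\{r,\varphi\}\ge0$, the term $|s|-2$ is inactive for $|s|<2$. The formula for $F(r,0,s)$ follows. On $T$ we have $\varphi\le-(M-2)r+\frac32|w|<r$, which proves (ii).

For $r<0$, we have $F=\varphi$ locally. If $w=0$, then $\varphi=-(M+2)r-|w|+sw/4$ nearby, and
$$\partial F=\{(-M-2,\ s/4+\lambda,\ 0):|\lambda|\le1\}.$$
If $|w|=-2r$, then
$$\partial F=\{(-M+2\lambda,\ s/4+\lambda\operatorname{sgn}w,\ w/4):|\lambda|\le1\}.$$
Since $|s|/4<\frac12$, part (iii) follows. ∎

All iterates below lie in $T$ and satisfy $r\le\frac12$ and $|s|<1$. Thus all trial points and probes satisfy $|s|<2$. A newly initialized bundle is $\{e_1\}$, and the first direction is $-e_1$. By Lemma 5.1(i), the trial length $1$ is rejected in that direction.

The next three lemmas describe moves available from a newly initialized bundle. In them, "sufficiently small" means below a threshold that depends only on $p$.

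**Lemma 5.2.** *At $(r,0,s)$ with $0<r<\varepsilon$, the stage can be ended without moving.*

*Proof.* If $\delta\ge1$, the stage ends at once. Otherwise, choose $t_0>r$. By Lemma 5.1(iii), the first probe may return $(-b,0,0)$. This causes a null step, after which $g=0$. ∎

For $\varepsilon_*>0$, define
$$R(\varepsilon_*):=[\varepsilon_*/4,\ 3\varepsilon_*/5]\cup[\varepsilon_*,\infty).$$

**Lemma 5.3.** *Let $\varepsilon$ be sufficiently small, $\delta<1$ and $0<\varepsilon_*\le\varepsilon$. At $(r,0,s)$ with $r\ge\varepsilon$, one can make a serious step to $(r',0,s)$ with $r'\in R(\varepsilon_*)$ and $r'<r-\varepsilon/2$.*

*Proof.* All probes lie in $T$ and have $\xi_i^Td=-1$, so no null step occurs. By Lemma 5.1(i), every length $t\le r$ satisfies the decrease test, and every length $t\ge(1+1/M)r$ fails it. In particular, one of $\bar t_1,\dots,\bar t_p$ is accepted.

Suppose first that $(1+1/M)r\le(\varepsilon/2)^{1-1/p}$. Then every $\bar t_i$ with $i<p$ is rejected, and $r'=r-t_0$. As $t_0$ varies, $r'$ ranges over an open subinterval of $(0,\infty)$ of length $\varepsilon/2$. Both components of $(0,\infty)\setminus R(\varepsilon_*)$ are shorter than this, so a suitable $t_0$ exists.

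In the remaining case, $\varepsilon/r\le3\varepsilon^{1/p}$. Consider the intervals
$$J:=\big(r-\varepsilon,\ (1+1/M)r\big),\qquad I_i:=\big((\varepsilon/2)^{i/p},\ \varepsilon^{i/p}\big),\quad1\le i\le p.$$
The interval $I_i$ is the range of $\bar t_i$ as $t_0$ varies. On the logarithmic scale, each $I_i$ has length at least $(\log2)/p$, and the gaps between the $I_i$ tend to infinity as $\varepsilon\to0$. On the same scale, $J$ has length at most $1/M+o(1)$, which is less than $(\log 2)/p$ for small $\varepsilon$.

So $J$ meets at most one $I_i$ and does not contain it. We can therefore choose $t_0$ so that none of $\bar t_1,\dots,\bar t_p$ lies in $J$. The accepted length is then at most $r-\varepsilon$, and $r'\ge\varepsilon\ge\varepsilon_*$. ∎

**Lemma 5.4.** *Let $\varepsilon$ and $\delta$ be sufficiently small, and put $\alpha:=\min\{1,\varepsilon/\delta\}$. Start at $(r,0,s)$ with $\varepsilon/4\le r\le3\varepsilon/5$ and $|s|\le\frac34$. One can make serious steps of total length at least $\alpha/144$ that end at $(r',0,s')$, where*
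$$\frac\varepsilon6\le r'<r,\qquad\frac{\alpha^2}{2048M}\le|s'-s|\le\frac1{1024M}.$$
*The sign of $s'-s$ can be prescribed.*

*Proof.* Put $\mu:=\max\{\varepsilon,\delta\}$, $\kappa:=2M\mu$ and $\omega:=3\varepsilon/4$. Then $\alpha=\varepsilon/\mu$, and we may assume $\kappa\le\frac12$. We first construct one step from a point $(r,w,s)$ with $\varepsilon/6\le r\le3\varepsilon/5$ and $|w|\in\{0,\omega\}$.

In the first line search, choose $t_0:=r+\omega/2\in(\varepsilon/2,\varepsilon)$. The first probe is $(-\omega/2,w,s)$. By Lemma 5.1(iii), it may return $(-b,q)$, where $q=(q_1,w/4)$ and $q_1=\pm\kappa$ has either sign. This causes a null step.

The least norm point of the segment from $e_1$ to $(-b,q)$ is
$$g=\frac{\big(\|q\|^2,\ (1+b)q\big)}{(1+b)^2+\|q\|^2}.$$
Consequently,
$$\gamma:=\|g\|=\frac{\|q\|}{\sqrt{(1+b)^2+\|q\|^2}},\qquad d=-\Big(\gamma,\ \sqrt{1-\gamma^2}\,\frac q{\|q\|}\Big).$$
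Since $\kappa\le\|q\|\le1.01\kappa$ and $|b-M|\le2$, we have $\mu<\gamma<3\mu<0.01$ and $|d_2|\ge0.98$. In particular, $\gamma>\delta$, and the stage continues.

In the second line search, choose $t_0:=\omega/|d_2|\in(\varepsilon/2,\varepsilon)$. On the segment $x+[0,\varepsilon]d$, the first coordinate is at least $\varepsilon/7$ and $|w|\le2\varepsilon$. So this segment lies in $T$. Every probe therefore has $\xi_i^Td=-\gamma<-\beta_2\gamma$, and the length $t_0$ satisfies the decrease test.

Every earlier trial length $t$ is at least $(\varepsilon/2)^{1-1/p}$. For small $\varepsilon$, Lemma 5.1(i) gives
$$F(x+td)\ge\frac{0.98t-\varepsilon}{4M+12}>\varepsilon>F(x).$$
Hence the accepted length is $t_0$. The step changes $w$ by $-\omega\operatorname{sgn}q_1$, changes $s$ by $-\omega w/(4\kappa)$, and lowers $r$ by less than $3\varepsilon\mu$.

Now fix $\sigma\in\{-1,1\}$. Use one such step to move from $w=0$ to $w=-\sigma\omega$, and another to return to $w=0$. This round trip has length greater than $\varepsilon$, lowers $r$ by less than $6\varepsilon\mu$, and changes $s$ by
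$$\frac{\sigma\omega^2}{4\kappa}=\frac{9\sigma\varepsilon^2}{128M\mu}.$$
Make $\lfloor1/(72\mu)\rfloor$ round trips. They lower $r$ by less than $\varepsilon/12$ in total, so $r\ge\varepsilon/6$ throughout. Their number lies between $1/(144\mu)$ and $1/(72\mu)$, which gives the stated bounds. ∎

Our main result follows by combining these moves.

**Theorem 5.5.** *Fix $\beta_1,\beta_2,p$ and a schedule.*

*(i) Every run, for every $(f,x_0)$ satisfying Assumption 1, converges if and only if $\sum_ja_j^2<\infty$.*

*(ii) Every such run has finite length if and only if $\sum_ja_j<\infty$.*

*When either series diverges, the corresponding failure occurs for $f=F$. In case (i), even the sequence $\{x_\nu\}$ fails to converge.*

*Proof.* Sufficiency is Theorem 4.3. Suppose that $\sum_ja_j^e=\infty$, where $e\in\{1,2\}$. Then $\sum_j\min\{1,a_j\}^e$ diverges along some residue class modulo $4$. For each large $j$ in this class with $a_j>0$, select a stage that attains the maximum in (2). We obtain stages $\nu_1<\nu_2<\cdots$ with
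$$\varepsilon_{\nu_{l+1}}<\frac{\varepsilon_{\nu_l}}8,\qquad\sum_l\alpha_l^e=\infty,\qquad\text{where }\alpha_l:=\min\{1,\varepsilon_{\nu_l}/\delta_{\nu_l}\}.$$
We take $\nu_1$ so large that Lemmas 5.3 and 5.4 apply at every stage $\nu\ge\nu_1$.

Start at $x_0:=(\varepsilon_{\nu_1}/2,0,0)$. End all stages before $\nu_1$ by Lemma 5.2. In stage $\nu_1$, apply Lemma 5.4 and then Lemma 5.2.

Suppose that stage $\nu_l$ has ended at $(r,0,s)$ with $r\ge\varepsilon_{\nu_l}/6$. Put $\varepsilon_*:=\varepsilon_{\nu_{l+1}}$, so that $r\in R(\varepsilon_*)$. In each stage $\nu$ with $\nu_l<\nu\le\nu_{l+1}$, apply Lemma 5.3 as long as $r\ge\varepsilon_\nu$. This takes finitely many steps and preserves $r\in R(\varepsilon_*)$.

If $\nu<\nu_{l+1}$, end the stage by Lemma 5.2. If $\nu=\nu_{l+1}$, then $r<\varepsilon_*$ and $r\in R(\varepsilon_*)$, so $\varepsilon_*/4\le r\le3\varepsilon_*/5$. Apply Lemma 5.4 and then Lemma 5.2. This completes the induction.

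In the applications of Lemma 5.4, increase $s$ until it exceeds $\frac12$, then decrease it until it is below $-\frac12$, and so on. This keeps $|s|\le\frac34$.

The run has length at least $\sum_l\alpha_l/144$, which is infinite for either value of $e$. If $e=2$, the changes in $s$ also have infinite total size. Hence $\{x_\nu\}$ has infinitely many terms with $s>\frac12$ and infinitely many with $s<-\frac12$. ∎

## 6. The implemented parameters

The experiments in [21] use
$$\beta_1=10^{-6},\quad\beta_2=0.1,\quad p=25,\quad t_0=\tfrac34\varepsilon,\quad\varepsilon_\nu=0.1\cdot2^{-\nu},\quad\delta_\nu=2^{-\nu},\tag{6}$$
together with midpoint bisection. We show that convergence fails here without any adversarial choice during the run.

Choose polynomials $A,B$, positive on $\mathbb R$, with the following values.

| $s$ | $A$ | $A'$ | $B$ | $B'$ |
|---|---|---|---|---|
| $0$ | $9$ | $-40$ | $91$ | $140$ |
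| $1$ | $5$ | $15$ | $195$ | $460$ |

For instance, add a large multiple of $s^2(s-1)^2$ to each cubic Hermite interpolant. Define
$$f(s,y):=\max\{A(s)y,\ -B(s)y,\ s^2-9\}.\tag{7}$$
This function has bounded sublevel sets, and its set of minimizers is $[-3,3]\times\{0\}$.

Within a stage, write $h:=3\varepsilon/4$ and $\rho:=y/h$, so that $\delta=\frac{40}3h$. Put
$$G(s,\rho):=\frac{BA'\rho+AB'(1-\rho)}{A+B},\qquad H(s,\rho):=\frac{A'\rho-B'(1-\rho)}{A+B}.$$
Below, $s$ lies in a fixed small neighborhood of $\{0,1\}$ on which $A>1$. The term $s^2-9$ is then inactive at all trial points and probes. Constants in $O(\cdot)$ depend only on $A$ and $B$.

**Lemma 6.1.** *Suppose that the bundle has just been initialized at $x=(s,y)$ with $y>0$.*

*(i) If $\rho\le0.9$ and $y$ is sufficiently small, the first line search gives a null step. After it, $\|g\|\le h(|G|+O(y))$.*

*(ii) If, in addition, $|G|\ge1$ and $h$ is sufficiently small, then $\|g\|=h(|G|+O(h))$. The next unit trial point is*
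$$\big(s-\operatorname{sgn}G+O(h^2),\ \ h(\rho+H\operatorname{sgn}G+O(h))\big).$$

*(iii) If $1.35\le\rho\le1.45$ and $h$ is sufficiently small, the first line search gives a serious step to $\big(s+O(h^2),\ h(\rho-1+O(h))\big)$.*

*Proof.* The first subgradient is $\xi=(A'y,A)$. Its norm exceeds $\delta$, and its direction is $d=(O(y),-1+O(y^2))$. For small $y$ the unit trial is rejected, since its value is at least $\frac12\min B$.

If $\rho\le0.9$, the first probe lies below the line $y=0$. Its gradient is
$$\xi_0=\big(h(B'(1-\rho)+O(y)),\ -B+O(y)\big).$$
Since $\xi_0^Td>0$, a null step occurs. The segment $[\xi,\xi_0]$ contains a point $(h\tilde G,0)$ and is parallel to $(h\tilde H,1)$, where $\tilde G=G+O(y)$ and $\tilde H=H+O(y)$. This proves (i).

For small $h$, the projection of the origin onto the line through $\xi$ and $\xi_0$ lies on the segment. Thus
$$g=\frac{h\tilde G}{1+h^2\tilde H^2}\,(1,-h\tilde H),$$
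which proves (ii).

In case (iii), we have $y>\varepsilon$, so all probes lie above the line $y=0$. There $\xi_i^Td=-\|\xi\|(1+O(h))$, and no null step occurs. Every trial length $t\in[h^{24/25},1]$ gives a value at least $\frac t2\min B$, and is rejected for small $h$. The length $h$ lowers $f$ by $h\|\xi\|(1+O(h))$ and is accepted. ∎

**Theorem 6.2.** *For the parameters (6) and the function (7), there is a nonempty open set of starting points from which $\{x_\nu\}$ has exactly two accumulation points, at distance $1$ from each other. In these runs, subgradients are evaluated only at points where $f$ is smooth.*

*Proof.* The table gives
$$G(0,\rho)=12.6-49\rho,\qquad H(0,\rho)=\rho-1.4,$$
$$G(1,\rho)=11.5+3.125\rho,\qquad H(1,\rho)=2.375\rho-2.3.$$
Suppose that stage $\nu$ begins with $|s|\le\sigma$ and $|\rho-0.8|<0.01$, where $\sigma$ and $h$ are small. We write $\approx$ for equality up to $O(\sigma+h)$. Lemma 6.1 yields the following events.

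1. Since $G(0,\rho)<-26$, the stage does not end after the null step. The unit trial point has $s\approx1$ and new ratio $\approx\rho-H(0,\rho)=1.4$. The value $f/h$ falls from $\approx9\rho>7.11$ to $\approx7$. The required fall is $\beta_1\|g\|/h<10^{-4}$, so the step is accepted.
2. By Lemma 6.1(iii), the next step leads to $s\approx1$ and $\rho\approx0.4$.
3. Here $G\approx12.75<40/3$, so stage $\nu$ ends.
4. In stage $\nu+1$, the number $h$ is halved, so $\rho\approx0.8$. Now $G\approx14>40/3$ and $H\approx-0.4$. The unit trial point has $s\approx0$ and $\rho\approx0.4$. It is accepted, because $f/h$ falls from $\approx4$ to $\approx3.6$.
5. Here $G\approx-7$, so stage $\nu+1$ ends.

The ratio $1.4$ reached in the first event does not depend on the initial $\rho$. Hence stage $\nu+2$ begins with $\rho=0.8+O(\sigma+h)$, and $s$ has changed by only $O(h^2)$. For small $\sigma$ and $h$, the condition $|\rho-0.8|<0.01$ is therefore restored.

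Fix such a $\sigma$, write $h_\nu:=3\varepsilon_\nu/4$, and for large $N$ consider the open set
$$\mathcal O:=\{(s,y):|s|<\sigma/2,\ |y/h_N-0.8|<0.01\}.$$
Let $x_0\in\mathcal O$. In each stage $\nu<N$, this point has $0<\rho<0.405$, so $|G(0,\rho)|\le12.6<40/3$. By Lemma 6.1(i), these stages end without moving, provided that $\sigma$ is small and $N$ is large.

From stage $N$ on, the five events repeat forever. Indeed, the total change in $s$ over the cycles is $O(\sum_{\nu\ge N}h_\nu^2)$, which is less than $\sigma/2$ for large $N$. The same estimate shows that $x_{N+2l}\to(s^*,0)$ for some $s^*$, and then $x_{N+2l+1}\to(s^*+1,0)$. All iterates and probes have $y\ne0$ and $|s|<3$, so $f$ is smooth near each of them. ∎

*Remark 2.* Multiplying $f$ and all $\delta_\nu$ by the same positive constant does not change the iterates. Thus no other value of $\delta_0$ repairs (6). By Theorem 4.3, replacing $\delta_\nu=2^{-\nu}$ with $\delta_\nu=(\nu+1)2^{-\nu}$ does.

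## 7. Conclusion

We have characterized the schedules for which the descent subgradient method of [21] converges on all locally Lipschitz semialgebraic objectives with bounded initial sublevel set. The dyadic ratios of radius to tolerance must be square summable for convergence, and summable for finite length. The implemented schedule satisfies neither condition, and it can fail to converge from an open set of starting points.

Two questions remain open. Our necessity proof for general schedules uses the freedom to choose $t_0$ at each line search. We do not know whether the fixed rule $t_0=3\varepsilon/4$ admits a weaker condition when the ratios tend to zero. We also do not know whether square summability suffices in o-minimal structures where Lipschitz stratifications need not exist.
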